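\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gFW}{g^{\mathrm{FW}}}
\newcommand{\gA}{g^{\mathrm{A}}}
\newcommand{\gPW}{g^{\mathrm{PW}}}

\title{Away and Pairwise Steps in Block-Coordinate Frank--Wolfe:\\
Linear Convergence and an Exponential Lower Bound\\
for Structured SVM Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured SVM training is a quadratic programme over a product of
polytopes, which block-coordinate Frank--Wolfe (BCFW) solves one random
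block at a time. Osokin et al.\ (2016) added away and pairwise steps and
observed linear convergence, but could prove it only in the absence of
drop steps. We settle the question for their two methods, unmodified,
under uniform sampling. Both converge linearly on every instance, with a
complexity polynomial in the number of blocks, the usual condition number
and the number $N$ of atoms per block. The dependence on $N$, which batch
away steps do not have, cannot be removed. On a product of $O(n)$ cubes of
dimension at most $n+3$, with a strongly convex quadratic of condition
number $O(n^2)$, either method can need $2^n=N/8$ iterations to reach an
accuracy of order $1/n$ that plain BCFW reaches in $O(n^4)$. The cause is
that waiting blocks collect atoms while another block sheds them one at a
time. Staying in a block after each drop, an adaptation of Gupta's
schedule for polytope distance, restores a rate independent of $N$. The
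lower bound is a worst case in exact arithmetic.
\end{abstract}

\section{Introduction}

The dual of a structured SVM has one polytope per training example and one
atom per possible output, so a block typically has exponentially many
atoms. BCFW \cite{bcfw} takes a Frank--Wolfe (FW) step in one random block
and converges at rate $O(1/T)$. In the batch setting, away steps
\cite{guelat} and pairwise steps \cite{mdm} make FW converge linearly
\cite{lj}. Osokin et al.\ \cite{osokin} introduced their block versions,
BCAFW and BCPFW. They proved a geometric decrease at iterates where no
block would take a drop step, and left the general case open
\cite[\S3.2]{osokin}. Linear rates have since been obtained by changing
the method \cite{bomze}. We know of no unconditional rate for the original
methods, and of no lower bound separating them from their batch versions.

The batch proof charges each drop step to the productive step that added
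the atom. With several blocks, the step that added the atom may have gained
almost nothing. Gupta \cite{gupta} meets this difficulty for the two sides
of the polytope distance problem. He skips the second side after a drop,
and remarks that his count becomes vacuous without the skip, since one side
can grow while the other shrinks. We ask whether such growth can slow the
algorithm itself. Our contributions:

\begin{enumerate}\setlength\itemsep{0pt}
\item \textbf{Unconditional linear convergence}
(Theorem~\ref{thm:linear}): BCAFW and BCPFW converge linearly with explicit
constants, without strong convexity or assumptions on drop steps. The
bound is quadratic in the number $N$ of atoms per block.
\item \textbf{An exponential lower bound} (Theorem~\ref{thm:lower}): both
can need $N/8$ iterations on well-conditioned products of $O(\log N)$
cubes. Thus the batch rate does not extend, and adding away or pairwise
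steps can make BCFW exponentially slower.
\item \textbf{A guarded schedule} (\S\ref{sec:alg},
Theorem~\ref{thm:guard}): adapting the skip and the guard of \cite{gupta}
to random blocks removes $N$ from the rate.
\end{enumerate}

\section{Setting}\label{sec:setting}

Let $P_i=\conv(A_i)$ with $2\le|A_i|\le N$, for $i=1,\dots,m$. The problem is
\begin{equation}\label{eq:P}
 \min_{x\in P_1\times\dots\times P_m} f(x)=\tfrac12x^\top Hx+\ip bx,
 \qquad 0\preceq H\preceq LI,\quad L>0 .
\end{equation}
Write $x^i$ for block $i$, $X^*$ for the optimal set and $h(x)=f(x)-f^*$.
There is always a $\mu\in(0,L]$ with
$h(x)\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ for all feasible $x$
\cite{beckshtern}; if $H\succ0$, its least eigenvalue will do. Let $M$ be
the largest diameter of the $P_i$ and $\delta\le M$ the smallest pyramidal
width \cite{lj} of the $A_i$. The condition number of \eqref{eq:P} is
\[ K=(L/\mu)\,(M/\delta)^2\ge1 . \]
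The algorithms start at a vertex and keep each $x^i$ as a convex
combination, with weights $\alpha_v>0$, of an active set $S_i\subseteq A_i$.
The iterate after $t$ steps is $x_t$, and $h_t=h(x_t)$.

\paragraph{Gaps.} In block $i$ put $g=-\nabla_if(x)$. The \emph{receiver}
$v^+$ maximises the score $\ip gv$ over $A_i$, and the \emph{donor} $v^-$
minimises it over $S_i$. The block gaps are $\gFW=\ip g{v^+-x^i}$,
$\gA=\ip g{x^i-v^-}$ and $\gPW=\gFW+\gA$.

\paragraph{The two methods.} Each iteration \emph{visits} an independent,
uniformly random block and makes one exact line search over
$\gamma\in[0,\bar\gamma]$ along a direction $d$ in that block
\cite{osokin}. BCPFW uses the pairwise step, $d=v^+-v^-$ with
$\bar\gamma=\alpha_{v^-}$. BCAFW uses the \emph{AFW step}. This is the toward
step ($d=v^+-x^i$, $\bar\gamma=1$) when $\gFW$ is the larger of $\gFW$ and
$\gA$, and otherwise the away step ($d=x^i-v^-$,
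$\bar\gamma=\alpha_{v^-}/(1-\alpha_{v^-})$). Ties are broken arbitrarily. A
step is \emph{clipped} if the derivative along $d$ is still negative at
$\bar\gamma$. A clipped away step is a \emph{drop}.

\section{Guarded stays}\label{sec:alg}

\begin{algorithm}[h]
\caption{One guarded stay}\label{alg:stay}
\DontPrintSemicolon
draw a block $i$ uniformly at random\;
\While{the AFW step in block $i$ is a drop}{take it\tcp*{all other blocks wait}}
update block $i$ in any way that adds at most $k$ atoms and decreases $f$
at least as much as the AFW step\tcp*{guard}
\end{algorithm}

Algorithm~\ref{alg:stay} differs from BCAFW in that a drop does not hand
control to another block. Its last update may be the AFW step itself, the
better of the AFW and pairwise steps (both with $k=1$), or the better of
the AFW step and a block transfer of $k$ pairs \cite{gupta}. Every update,
drops included, counts as one step.

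\section{Analysis}\label{sec:theory}

All proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}[Window progress]\label{lem:window}
Run BCAFW or BCPFW with any order of visits. Suppose that in the $W$
iterations after time $t$ every block $i$ is visited more than $|S_i|$
times, where $S_i$ is its active set at time $t$. Then
$h_{t+W}\le38\,mKW\,(h_t-h_{t+W})$.
\end{lemma}
No single step of the window need be productive. Instead, each block has a
moment at which its gap is bounded by the movement during the window, and
we assemble these moments into one feasible point.

\begin{theorem}[Global linear convergence]\label{thm:linear}
Let $W=m\lceil2(N+1)+8\ln(2m)\rceil$. On every instance of \eqref{eq:P},
BCAFW and BCPFW satisfy
\[ \E h_T\le h_0\Big(1-\frac1{78\,mKW}\Big)^{\lfloor T/W\rfloor}. \]
Hence $O\big(m^3K(N+\log m)^2\log\frac1\varepsilon\big)$ iterations give
$\E h_T\le\varepsilon h_0$ for $\varepsilon\le\frac12$.
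\end{theorem}
Here $N$ can be replaced by any bound on the active sets that holds on all
runs. In general, the dependence on $N$ is necessary.

\begin{theorem}[Exponential lower bound]\label{thm:lower}
There is an absolute constant $C$ such that, for all large $n$ and for each
of BCAFW and BCPFW, some rational instance of \eqref{eq:P} has the
following properties. It has $m\le Cn$ blocks, each a unit cube of
dimension $1$ or $n+3$ with its vertices as atoms. It satisfies
$(Cn^2)^{-1}I\preceq H\preceq CI$, so $K=O(n^4)$. From a vertex with
$h_0\le Cn$, however ties are broken, with probability at least $1-2^{-n}$,
\[ h_t\ge\frac1{Cn}\qquad\text{for all }t\le2^n=N/8 . \]
The same bound holds for a fixed cyclic order of the blocks.
\end{theorem}
So neither method has a complexity polynomial in $m$, $K$, the dimension
and $1/\varepsilon$, let alone $\log(1/\varepsilon)$. Plain BCFW satisfies
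$\E h_T\le2m(mLM^2+h_0)/T$ \cite[Thm.~2]{bcfw}, which is $O(n^3/T)$ on
these instances. Appendix~\ref{app:red} turns them into structured SVMs
with the standard zero initialisation.

\begin{theorem}[Guarded stays]\label{thm:guard}
For any $k\ge1$, repeating Algorithm~\ref{alg:stay} gives, after $T$ steps,
\[ \E h_T\le h_0(1-\rho)^{T/(k+1)},\qquad \rho=\frac1{100\,mK}. \]
\end{theorem}
On the instances of Theorem~\ref{thm:lower}, with $k=1$, this is
$O(n^5\log\frac1\varepsilon)$ steps.

\section{Hard instances}\label{sec:hard}

The instance is a chain of variables that can leave zero only one after
another. Some of them share a block with a small auxiliary problem, which
adds a new atom at every visit while the block waits. When the block's turn
comes, these atoms are its worst ones and must be removed before it can
move appreciably. A block that has waited for time $t$ therefore delays its
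successors by a constant fraction of $t$.

\paragraph{Setup.} Let $\nu=1$ for BCAFW and $\nu=2$ for BCPFW. Put
\[ T=2^n,\quad q=32n,\quad J_0=66q,\quad J=J_0+12n,\quad \theta=1/(8J^2). \]
The chain variables are $z_1,\dots,z_J\in[0,1]$, with the constant $z_0=1$.
Let $\mathcal S=\{J_0+1,J_0+3,\dots,J-1\}$. There are $m=J+6n$ blocks, of
three kinds.
\begin{itemize}\setlength\itemsep{0pt}
\item For $j\notin\mathcal S$, the variable $z_j$ is a block, called a
\emph{relay}.
\item For $j\in\mathcal S$, the pair $(z_j,\xi_j)$ is a block, called a
\emph{store}, where
$\xi_j=(w_j,p_j,y_j)\in B:=[0,1]\times[-1,1]\times[0,1]^n$. Its atoms with
$w=1$ are \emph{marked}.
\item Each store has a \emph{switch}, a separate block $\zeta_j\in[0,1]$.
\end{itemize}
Rescaling $p$ to $[0,1]$ gives unit cubes. It does not affect the methods
and changes the eigenvalues of $H$ by a factor of at most $4$.

\paragraph{A zigzag through $2^n$ atoms.} Define the inner product
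\[ \ip\xi{\xi'}_Q=36\Big(ww'+\frac{2pp'}{\nu^2}
   +\frac{\ip{2y-w\one}{2y'-w'\one}}{10n}\Big). \]
Enumerate $\{0,1\}^n$ as $y^0,\dots,y^{T-1}$ and put $\sigma_r=(-1)^r$,
\[ o_{\pm1}=(0,\pm1,0),\qquad v_r=(1,\sigma_r,y^r),\qquad
   d_r=(1,\nu\sigma_r,y^r). \]

\begin{lemma}[Zigzag]\label{lem:zig}
There are rational vectors $e_0,\dots,e_T$ and numbers $c_r>0$ such that
$\ip{e_0}{o_{+1}}_Q=2$ and, for $0\le r<T$:
\begin{enumerate}\setlength\itemsep{0pt}
\item[(i)] $e_{r+1}=e_r-c_rd_r$ and $\ip{e_{r+1}}{d_r}_Q=0$;
\item[(ii)] $v_r$ is the unique maximiser of $\ip{e_r}\cdot_Q$ on $B$;
\item[(iii)] $o_{-\sigma_r}$ is its unique minimiser among $o_{\pm1}$ and
the vertices with $w=1$;
\item[(iv)] $\ip{e_r}{v_r+o_{-\sigma_r}}_Q>0$.
\end{enumerate}
\end{lemma}

\paragraph{The objective.} With $\beta(\xi)=w+\ip\one y$ and a small
rational $\eta>0$, let
\begin{align}
 f&=\sum_{j=1}^J\Big[\tfrac12(z_{j-1}-z_j)^2+\theta z_j\Big]
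   +\sum_{j\in\mathcal S}\Big[3w_j(z_{j-1}-z_j)+G(\xi_j,\zeta_j)\Big],
   \label{eq:f}\\
 G(\xi,\zeta)&=\tfrac12\norm\xi_Q^2+\tfrac12\zeta^2+\eta^2\beta(\xi)
   -\eta\zeta\big(1+\ip{e_0}\xi_Q+\beta(\xi)\big).\notag
\end{align}
The start is the coordinatewise smallest vertex: $z_j=0$, $\xi_j=o_{-1}$,
$\zeta_j=0$. A waiting store first moves to $\xi=0$. Its switch then shifts
the minimiser to about $\eta^2e_0$, which starts the zigzag.

\begin{lemma}[Filling and draining]\label{lem:store}
For all sufficiently small $\eta$, depending only on $n$, the following
hold for every order of $T$ visits and every store $j$, as long as
$z_{j+1}$ has remained zero.
\begin{enumerate}\setlength\itemsep{0pt}
\item[(a)] Until $z_{j-1}$ first becomes positive, $z_j=0$. In this period,
once the store and then its switch have been visited, each further visit to
the store adds a marked atom and removes none.
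\item[(b)] Suppose the store has $\kappa\ge1$ active marked atoms when
$z_{j-1}$ first becomes positive. Whatever $z_{j-1}$ does afterwards,
$z_j<\theta$ as long as the store has had at most $\kappa$ further visits.
\end{enumerate}
\end{lemma}

\paragraph{Precision.} The proof takes $\eta$ doubly exponentially small in
$n$. For pairwise steps the slowdown also occurs with short numbers, if we
give up the bounds on $K$ and on the dimension.

\begin{proposition}[Short data]\label{prop:short}
For all large $n$ there is a convex quadratic on a product of $O(n)$
simplices, each with at most $2^n+2$ vertices, with the following
properties. Its coefficients have $O(n)$ bits each, $h_0\le1$, and
$d^\top Hd=O(n^2)$ for every difference $d$ of two points of one block.
With probability at least $1-2^{-n}$, BCPFW has $h_t=\Omega(1/n)$ for all
$t\le2^n$.
\end{proposition}

\section{Related work}
BCFW and its deterministic schedules are analysed in
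\cite{bcfw,cyclic,flexible}, and batch away and pairwise steps in
\cite{guelat,mdm,lj,beckshtern}, with product domains in \cite{product}.
The conditional rates of \cite{osokin,goldfarb} are the nearest results to
Theorem~\ref{thm:linear}. The short-step chains of \cite{rinaldi,bomze} and
the two-sided schedule of \cite{gupta} precede Theorem~\ref{thm:guard}.
Theorem~\ref{thm:lower} grew out of the remark that follows the two-sided
lemma of \cite{gupta}, and it uses devices from \cite{nesterov,halbey}
(Appendix~\ref{app:related}).

\section{Conclusion}
BCAFW and BCPFW always converge linearly, but their worst-case complexity
is polynomial in the number of atoms and hence exponential in the size of a
structured output. Making the other blocks wait after a drop removes this
dependence. Limitations: the exponent of $N$ is only located between $1$
and $2$; the lower bound uses $\Theta(\log N)$ blocks, and a fixed number
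of blocks is left open; its well-conditioned form needs very long numbers;
gap sampling and caching \cite{osokin} are not covered; we make no claim
about typical data.

\paragraph{AI assistance.} This paper was written by an AI model. The
proofs have not been machine-checked and no experiments were run.

\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Conventions.} A visit with $\gPW=0$ changes nothing. The
\emph{slope} of a step is $\ip gd$ and its \emph{gain} is the decrease of
$f$. AFW and pairwise steps have slope at least $\gPW/2$ and
$\norm d\le M$. On a one-dimensional block both methods minimise exactly.
We write $\norm s_H^2=s^\top Hs$. We use two facts from \cite{lj}. The unit
cube of dimension $D$ has pyramidal width $D^{-1/2}$
\cite[Lemma~4]{lj}. For every block, active set and $y\in P_i$,
\begin{equation}\label{eq:pw}
 \ip g{y-x^i}\le\frac{\gPW}\delta\,\norm{y-x^i}
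\end{equation}
\cite[Thm.~3]{lj}. That theorem takes $y$ to be a minimiser and $-g$ the
gradient at $x^i$. This covers \eqref{eq:pw}, since whenever
$\ip g{y-x^i}>0$ some strongly convex quadratic has that minimiser and that
gradient.

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let the window run from $x_0$ to $x_W$. Put $s_t=x_{t+1}-x_t$,
$R=\sum_t\norm{s_t}_H$ and $\Delta=h_0-h_W$. Exact line search gives
$\ip{\nabla f(x_{t+1})}{s_t}\le0$, so step $t$ gains at least
$\frac12\norm{s_t}_H^2$. By Cauchy--Schwarz, $R^2\le2W\Delta$. Call
$x_0+\sum_{t\in I}s_t$ a \emph{partial sum}, for any set $I$ of steps. Two
partial sums differ by at most $R$ in $\norm\cdot_H$, so their gradients
differ by at most $\sqrt LR$ in norm.

We claim that each block $i$ has a time $t_i\in[0,W]$ at which
$\gPW\le2\sqrt LRM$. This is clear if some visit has zero gap. If some
step in the block is unclipped, the derivative along it vanishes at its
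endpoint, so its slope is at most $\sqrt LRM$ and the claim follows.
Otherwise all steps in the block are clipped. We show that then some donor
$v$, at a time $t''$, was the receiver at an earlier time $t'$ of the
window.
\begin{itemize}\setlength\itemsep{0pt}
\item For BCAFW, more than $|S_i|$ steps cannot all be drops. So one is a
toward step with $\gamma=1$, after which its receiver is the only active
atom.
\item For BCPFW, each step removes its donor. If no donor had been a
receiver earlier in the window, the donors would be distinct members of
$S_i$, and there are too many of them.
\end{itemize}
Let $g',g''$ be the negative block gradients at $t',t''$, and $v^+$ the
receiver at $t''$. Since $v$ maximises $\ip{g'}\cdot$, the gap at $t''$ is
$\ip{g''}{v^+-v}\le\ip{g''-g'}{v^+-v}\le\sqrt LRM$. This proves the claim.

Define $\hat x$ by $\hat x^i=x_{t_i}^i$. It is feasible and is a partial
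sum. Let $x^*$ be the nearest optimum. Convexity and \eqref{eq:pw}, applied
in block $i$ at time $t_i$, give
\[ h(\hat x)\le\sum_i\ip{-\nabla_if(\hat x)}{x^{*i}-\hat x^i}
 \le\Big(\frac{2M}\delta+1\Big)\sqrt LR\sum_i\norm{x^{*i}-\hat x^i}
 \le\frac{3M}\delta\sqrt{Lm}\,R\sqrt{2h(\hat x)/\mu}. \]
Hence $h(\hat x)\le18mKR^2$. Next, $x_W-\hat x=\sum_{t\in I}s_t$ for some
$I$, so
\[ f(x_W)-f(\hat x)\le\sum_{t\in I}\ip{\nabla f(x_W)}{s_t}
 \le\sum_{t\in I}\ip{\nabla f(x_W)-\nabla f(x_{t+1})}{s_t}\le R^2 . \]
Therefore $h_W\le19mKR^2\le38mKW\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
In $W$ iterations the number of visits to a block is binomial with mean
$W/m\ge2(N+1)$. By the Chernoff bound it is below $N+1$ with probability at
most $e^{-W/(8m)}\le1/(2m)$. So, conditionally on the past,
Lemma~\ref{lem:window} applies with probability at least $\frac12$, and it
then multiplies $h$ by at most $1-1/(39mKW)$. In every case $h$ does not
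increase.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zig}]
Use the coordinates $(\omega,\pi,\chi)=(w,\,p/\nu,\,2y-w\one)$ and omit the
factor $36$. The inner product becomes
$\omega\omega'+2\pi\pi'+\ip\chi{\chi'}/(10n)$, and $d_r=(1,\sigma_r,a_r)$
with $a_r=2y^r-\one\in\{\pm1\}^n$. Put also $d_{-1}=(1,-1,\one)$. We
construct $e_r=(\omega_r,\pi_r,\chi_r)$ backwards from
$e_T=(2,\sigma_T,0)$, maintaining
\begin{equation}\label{eq:inv}
 \omega_r>0,\qquad\norm{\chi_r}_\infty\le\omega_r,\qquad
 \ip{e_r}{d_{r-1}}_Q=0 .
\end{equation}
These hold for $r=T$, and they imply $2\sigma_r\pi_r\ge0.9\,\omega_r$.

Suppose they hold for $r+1$. Since $\sigma_{r-1}=\sigma_{r+1}$, we have
$\ip{e_{r+1}}{d_{r-1}}_Q\ge1.8\,\omega_{r+1}$, while
$\ip{d_r}{d_{r-1}}_Q\in[-1.1,-0.9]$. Set
\[ c_r=-\frac{\ip{e_{r+1}}{d_{r-1}}_Q}{\ip{d_r}{d_{r-1}}_Q}>\omega_{r+1},
 \qquad e_r=e_{r+1}+c_rd_r . \]
Then (i) and \eqref{eq:inv} hold for $r$. Moreover
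$c_r>\norm{\chi_{r+1}}_\infty$, so each entry of $\chi_r$ is nonzero and
has the sign of the corresponding entry of $a_r$.

In the original coordinates, the functional $\ip{e_r}\cdot_Q$ has
$w$-coefficient at least $0.9\,\omega_r$. Its $p$-coefficient is
$\sigma_r\lambda_r$, where $\lambda_r=2\sigma_r\pi_r/\nu>0$, and its
$y$-coefficients have the signs of $a_r$. This gives (ii). Its values at
$o_{\pm\sigma_r}$ are $\pm\lambda_r$, and at any vertex with $w=1$ it is at
least $0.9\,\omega_r-\lambda_r$, which gives (iii). At $v_r$ it is at least
$\omega_r+\lambda_r$, which gives (iv). Finally $\ip{e_0}{o_{+1}}_Q>0$, so
a common positive rescaling of the $e_r$ and $c_r$ gives the normalisation.
\end{proof}

\begin{lemma}[Conditioning and error]\label{lem:cond}
For small $\eta$, the Hessian of \eqref{eq:f} has eigenvalues between
$\Omega(n^{-2})$ and $O(1)$, and $h_0=O(n)$, with absolute constants. Every
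feasible point with $z_J=0$ has $h\ge1/(4J)$.
\end{lemma}
\begin{proof}
Write $u_j=z_{j-1}-z_j$. At $\eta=0$ the Hessian form, in which $z_0$ is
replaced by $0$, is
\[ \sum_ju_j^2+\sum_{j\in\mathcal S}
   \big(6w_ju_j+\norm{\xi_j}_Q^2+\zeta_j^2\big). \]
The cross terms satisfy
$|6wu|\le\frac12u^2+18w^2\le\frac12u^2+\frac12\norm\xi_Q^2$. We have
$\norm z^2/J^2\le\sum_ju_j^2\le4\norm z^2$ and
$\norm\xi_Q^2=O(\norm\xi^2)$. Also $\norm\xi^2=O(n)\norm\xi_Q^2$, because
$2\norm y^2\le\norm{2y-w\one}^2+nw^2$. This gives the eigenvalue bounds,
and they persist for small $\eta$.

At a feasible point $w_j\ge0$, so
$\frac12u_j^2+3w_ju_j+\frac12\norm{\xi_j}_Q^2\ge\frac12\max(u_j,0)^2$.
Hence, for small $\eta$,
\[ f\ge\tfrac12\sum_j\max(u_j,0)^2-\tfrac1{8J}. \]
If $z_J=0$ then $\sum_ju_j=1$, and Cauchy--Schwarz gives $f\ge3/(8J)$. The
point with all $z_j=1$, $\xi_j=0$ and $\zeta_j=0$ shows
$f^*\le\theta J=1/(8J)$. Finally $f(x_0)=O(n)$ and $f^*\ge-1/(8J)$.
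\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:store}]
In this proof the constants in $O(\cdot)$ depend on $n$, but not on $\eta$
or on the order of visits. Omit the index $j$ and write $z^-=z_{j-1}$.
Since $z_{j+1}=0$, the score of a point $(z',\xi')$ of the store is
\begin{equation}\label{eq:score}
 (z^--2z-\theta+3w)\,z'-3(z^--z)\,w'
 +\ip{\eta\zeta e_0-\xi}{\xi'}_Q+(\eta\zeta-\eta^2)\,\beta(\xi').
\end{equation}
A visit to the switch sets $\zeta$ to the projection of
$\eta(1+\ip{e_0}\xi_Q+\beta(\xi))$ onto $[0,1]$. In particular
$\zeta=O(\eta)$ at all times.

(a) Here $z^-=0$, and we name atoms with $z'=0$ by their $\xi'$. While
$\xi=o_{-1}$, the switch projects $-\eta$ and stays at zero. At the first
visit to the store, \eqref{eq:score} has negative coefficients on
$z',w',y'$ and a positive one on $p'$. So the receiver is $o_{+1}$ and the
line search stops at $\xi=0$. The coefficient on $p'$ is now zero, so the
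gap is zero until the next visit to the switch. That visit sets
$\zeta=\eta$.

We show by induction that after $r$ further visits to the store, $z=0$, the
active set is $\{o_{\pm1},v_0,\dots,v_{r-1}\}$, the weights of $o_{\pm1}$
are $\frac12+O(\eta^2)$, and
\[ \xi=\eta^2(e_0-e_r)+O(\eta^4),\qquad\zeta=\eta+O(\eta^3). \]
Visits to the switch preserve this, since $\xi=O(\eta^2)$. In this state
the coefficient of $z'$ in \eqref{eq:score} is $-\theta+O(\eta^2)<0$, and
the rest of \eqref{eq:score} is $\eta^2\ip{e_r}{\xi'}_Q+O(\eta^4)$. By
Lemma~\ref{lem:zig}(ii)--(iv), for small $\eta$ the receiver is $v_r$, the
donor is $o_{-\sigma_r}$, and $\gFW>\gA$. Thus BCPFW moves along
$v_r-o_{-\sigma_r}=d_r$, and BCAFW moves along $v_r-\xi=d_r+O(\eta^2)$. By
(i), the line search returns $\gamma=\eta^2c_r+O(\eta^4)$, which lies
strictly between $0$ and $\bar\gamma$. This completes the induction. It has
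at most $T$ steps, so one choice of $\eta$ serves for all of them.

(b) Let $\varrho=z+\norm\xi+\eta^2$. By (a), $\varrho=O(\eta^2)$ when $z^-$
first becomes positive. Consider a visit at which $\varrho\le\frac12$ and
some marked atom is active. We claim that $\gamma=O(\varrho)$, whatever the
value of $z^-\in[0,1]$. By \eqref{eq:score},
\[ \ip g{(z',\xi')-(z,\xi)}=(z^--\theta)z'-3z^-w'+O(\varrho). \]
Evaluating this at the receiver and at an active marked atom gives
\begin{equation}\label{eq:gaps}
 \gFW\le z^-+O(\varrho),\qquad\gA\ge2z^--O(\varrho).
\end{equation}
There are three cases.
\begin{enumerate}\setlength\itemsep{0pt}
\item The step is an away or pairwise step whose donor has $z'=1$ or
$w'=1$. The donor's weight is at most $\max(z,w)\le\varrho$, so
$\gamma\le2\varrho$.
\item The step is an away or pairwise step whose donor has $z'=w'=0$. Then
$\gA=O(\varrho)$, so \eqref{eq:gaps} gives $z^-=O(\varrho)$ and
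$\gFW=O(\varrho)$.
\item The step is a toward step. Then $\gA\le\gFW$, so \eqref{eq:gaps}
again gives $z^-=O(\varrho)$ and $\gFW=O(\varrho)$.
\end{enumerate}
In cases 2 and 3 the slope is $O(\varrho)$. Also $\norm d\ge\frac12$,
because $|p|\le\frac12$, every atom has $|p'|=1$, and distinct atoms are at
distance at least $1$. Strong convexity (Lemma~\ref{lem:cond}) now gives
$\gamma=O(\varrho)$.

Each such visit therefore multiplies $\varrho$ by at most a constant $C_n$.
Over at most $T$ visits, $\varrho\le C_n^TO(\eta^2)$. For small $\eta$ this
keeps $\varrho<\theta$ and $\gamma<1$. No toward step is then a full step,
so a visit removes at most one atom. Hence a marked atom is active before
each of the next $\kappa$ visits, and $z\le\varrho<\theta$ after each of
them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:cond} and $M/\delta=n+3$ give the stated parameters. By the
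same lemma it suffices to show that $z_J$ stays zero for $T$ iterations.

\emph{The order of visits.} Divide the sequence of sampled blocks into
epochs of $qm$ iterations, and consider two events.
\begin{enumerate}\setlength\itemsep{0pt}
\item[(E1)] In each of the first $T$ epochs, every block has between $q/2$
and $2q$ visits.
\item[(E2)] The first $12$ epochs do not contain the relays $1,2,\dots,J_0$
as a subsequence.
\end{enumerate}
By Chernoff bounds, (E1) fails with probability at most $2mTe^{-q/8}$.
Event (E2) fails with probability at most
$\binom{12qm}{J_0}m^{-J_0}\le(12eq/J_0)^{J_0}\le2^{-J_0}$. For large $n$
the sum is at most $2^{-n}$. Both events also hold for a cyclic order that
lists the relays in decreasing order. Assume them from now on, and consider
only the first $T$ iterations.

\emph{The variables leave zero in order.} Suppose a relay $j$ has $z_j=0$,
and $z_{j+1}=0$ if $j<J$. Its partial derivative is then at least
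$\theta-z_{j-1}$. So
\begin{equation}\label{eq:relay}
 \text{a visit to this relay leaves it at zero unless }z_{j-1}>\theta .
\end{equation}
Consider the first time, if any, that some $z_j$ becomes positive although
$z_{j-1}$ has always been zero. By minimality, $z_{j+1}$ (if present) has
also always been zero. This contradicts \eqref{eq:relay} for a relay and
Lemma~\ref{lem:store}(a) for a store. Hence $z_1,z_2,\dots$ first become
positive in this order. By (E2), $z_{J_0}$ is zero throughout the first
$12$ epochs.

\emph{The delay grows geometrically.} Let $j$ be a store. Suppose $z_{j-1}$
first becomes positive in epoch $a+1$, where $a\ge12$, and $z_{j+1}$ in
epoch $a'+1$. The store was visited in epoch $1$ and its switch in epoch
$2$. By Lemma~\ref{lem:store}(a), the store collected at least $(a-2)q/2$
marked atoms in epochs $3,\dots,a$. By Lemma~\ref{lem:store}(b) and
\eqref{eq:relay}, it needs more visits than that before $z_{j+1}$ can move.
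Therefore $2q(a'-a+1)\ge(a-2)q/2$, that is,
\[ a'\ge a+\frac{a-6}4\ge\frac98\,a . \]
There are $6n$ stores, and $12\,(9/8)^{6n}>2^n=T$. So $z_J$ cannot become
positive within $T$ iterations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guard}]
Consider a stay in block $i$ that starts at $x$ and has total gain
$\Delta$. Let
\[ \Psi_i=\max_{y\in P_i}\Big\{\ip{-\nabla_if(x)}{y-x^i}
   -\tfrac L2\norm{y-x^i}^2\Big\}, \]
with maximiser $y$. Strong concavity gives
$\norm{y-x^i}\le\sqrt{2\Psi_i/L}$. Let $g_0$ be the least pairwise gap at
the points from which the steps of the stay start, attained at $x^\circ$.

A drop with step size $\gamma$ gains at least $\gamma/2$ times its slope,
hence at least $\gamma g_0/4$. Summing over the drops before $x^\circ$
gives $g_0\norm{x^\circ-x}\le4M\Delta$. The last AFW step is unclipped or
is a full toward step, so the guard gives
$\Delta\ge\min\big(g_0^2/(8LM^2),\,g_0/4\big)$.

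Replacing $x^i$ by $y$ gains at least $\Psi_i$. By convexity at $x^\circ$,
\[ \Psi_i\le\Delta+\ip{-\nabla_if(x^\circ)}{y-x^{\circ i}}. \]
If $g_0\le4\Delta$, the inner product is at most $g_0$ and
$\Psi_i\le5\Delta$. Otherwise $g_0^2\le8LM^2\Delta$, and \eqref{eq:pw} gives
\[ \Psi_i\le\Delta+\frac{g_0}\delta
   \Big(\norm{x^\circ-x}+\sqrt{2\Psi_i/L}\Big)
 \le5\Big(\frac M\delta\Big)^2\Delta+\frac{4M}\delta\sqrt{\Delta\Psi_i}. \]
In both cases $\Psi_i\le25(M/\delta)^2\Delta$.

Now test the definitions of the $\Psi_i$ at the blocks of
$x+\frac\mu{2L}(x^*-x)$, with $x^*$ the nearest optimum. Convexity and
quadratic growth give $\sum_i\Psi_i\ge\mu h(x)/(4L)$. So a stay gains at
least $\rho\,h(x)$ in expectation.

Finally, the active sets start as singletons and never become empty. Each
drop removes an atom, and only the last step of a stay adds atoms, at most
$k$ of them. Hence $T$ steps always contain at least $T/(k+1)$ complete
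stays, and monotonicity of $h$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
Delete the switches. Replace store $j$ by the simplex of nonnegative
vectors $(z_j,w_{j1},\dots,w_{jT})$ with sum at most $1$, and put
$w_j=\sum_rw_{jr}$. The $T$ vertices with $w_j=1$ are marked. Replace the
second bracket of \eqref{eq:f} by
\[ 3w_jz_{j-1}+\tfrac\Lambda2w_j^2+\tfrac12\sum_rw_{jr}^2-\eta w_j,
 \qquad\Lambda=9J^2,\quad\eta=\theta/(2T), \]
and start at the origin. Convexity follows from
$6wz+\Lambda w^2\ge-z^2/J^2$ and $\norm z^2/J^2\le\sum_ju_j^2$, with $u_j$
as in Lemma~\ref{lem:cond}. The new brackets sum to at least $-1/(8J)$, so
again $z_J=0$ implies $h\ge1/(4J)$, and $h_0\le1$. The bounds on the
coefficients and on $d^\top Hd$ are immediate. It remains to verify
Lemma~\ref{lem:store}, since the proof of Theorem~\ref{thm:lower} then
applies unchanged.

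Put $\lambda=\eta-\Lambda w$. The origin has score $0$, the $z$-vertex has
score $z^--2z-\theta$, and marked vertex $r$ has score $\lambda-w_r-3z^-$.
While $z^-=0$ and $\lambda>0$, the receiver is an unused marked vertex. If
the donor is the origin, then $\gamma=\lambda/(1+\Lambda)$ and $\lambda$
stays positive. If the donor is marked, it gives up half its weight and
$\lambda$ is unchanged. This proves (a).

For (b), suppose the origin is the donor while a marked atom is active.
That atom has nonnegative score, so $z^-\le\eta/3$ and the $z$-vertex has
negative score. Any transfer thus goes to a marked vertex and has
$\gamma\le\eta$. So the origin loses at most $\eta$ per visit, both while
filling and while a marked atom remains. Hence $z\le\eta T<\theta$. A
pairwise step removes at most one atom, and (b) follows.
\end{proof}

\section{Exact reductions}\label{app:red}

\paragraph{Structured SVMs.} After scaling, the dual in \cite{osokin} is to
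minimise
\[ \tfrac12\Big\lVert\sum_{i,v}\alpha_{iv}\phi_i(v)\Big\rVert^2
   -\sum_{i,v}\alpha_{iv}\ell_i(v) \]
over a product of simplices, which is a case of \eqref{eq:P}. The losses
$\ell_i(v)$ are nonnegative. The true label $\bot$ of each example has zero
feature vector and zero loss, and the methods start with all weight on
$\bot$.

Take the instance of Theorem~\ref{thm:lower}. Let $E=H^{1/2}$, and let
$U_i$ embed block $i$ in the whole space. Give example $i$ the labels
$A_i\cup\{\bot\}$, and for $v\in A_i$ put
\[ \phi_i(v)=EU_i(v-x_0^i)-\Gamma_1E^{-1}U_i\one,\qquad
   \ell_i(v)=\Gamma_2-\ip{\nabla_if(x_0)+\Gamma_1\one}v . \]
Suppose each block has weight $0$ or $1$ on $\bot$, and set $x^i=x_0^i$ in
the blocks at $\bot$. Up to a term independent of $v$, the score of
$v\in A_i$ is $-\ip{\nabla_if(x)+\Gamma_1\one}v$ if block $i$ is at $\bot$,
and $-\ip{\nabla_if(x)}v$ otherwise.

Choose $\Gamma_1>\max_x\norm{\nabla f(x)}_\infty$, the maximum being over
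feasible $x$. The first receiver in block $i$ is then its smallest vertex
$x_0^i$. Choose $\Gamma_2$ so large that the losses are positive, this
first step is a full step, and $\bot$ is never a receiver. Both constants,
and hence all features and losses, can be bounded by a polynomial in $n$.

Later visits coincide with visits to \eqref{eq:f}, and once no block is at
$\bot$ the dual objective equals $f$ up to a constant. So the run is that
of \eqref{eq:f} with the first visit to each block deleted. The proof of
Theorem~\ref{thm:lower} needs only one visit per block in epoch $1$, and
therefore still applies. With probability at least $1-2^{-n}$, the dual
error after $2^n$ iterations is at least $1/(4J)$.

\section{Extended related work}\label{app:related}

\paragraph{Conditional and modified methods.} Goldfarb, Iyengar and Zhou
\cite{goldfarb} prove a linear rate for a block away-step method under the
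assumption that the probability of a drop decays geometrically. Bomze,
Rinaldi and Zeffiro \cite{bomze} answer the question of \cite{osokin} for a
different method. In each chosen block it runs a short-step chain
\cite{rinaldi}, a sequence of steps with a frozen gradient inside a trust
region defined by $L$. Their rate is independent of $N$, so the existence
of such a method is their result. Theorem~\ref{thm:guard} adds that exact
line search, without knowledge of $L$, suffices. Theorem~\ref{thm:lower}
shows that some change to the original methods is necessary.

\paragraph{Active-set control.} Carath\'eodory reduction \cite{beckshtern}
and pivoting \cite{pivot} keep an active set within the dimension plus one,
which rules out the accumulation in Lemma~\ref{lem:store}(a). For batch
away steps the iteration bound holds with or without such control.

\paragraph{Proof techniques.} Bounding a gap by the movement during a
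sweep is standard in cyclic coordinate descent \cite{becktet}. The
argument in Lemma~\ref{lem:window} that a receiver must become a donor is
a perturbed form of the termination argument for short-step chains
\cite{rinaldi}. The chain in \eqref{eq:f} is Nesterov's tridiagonal
quadratic \cite{nesterov} with a threshold added. Building a slow FW
trajectory backwards, as in Lemma~\ref{lem:zig}, is also the approach of
\cite{halbey} on Euclidean balls.

\end{document}
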